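\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}

\begin{document}
\title{Constrained stochastic LQ games on infinite time horizon and non-Markovian systems of quadratic BSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We study a two-player nonzero-sum stochastic linear-quadratic (LQ) game on infinite time horizon, with a scalar dissipative state, regime switching, random coefficients and convex cone constraints. The players control the diffusion along orthogonal directions, and their Riccati equations form a fully coupled system of quadratic backward stochastic differential equations (BSDEs). We first prove a general existence theorem for quadratic systems in a Brownian filtration, on finite or infinite horizon. It applies to continuous generators that admit a compact convex invariant set, a convex Lyapunov function and a separating family of one-sided estimates. The data need not be Markovian, small or regular. In particular, the structure and boundedness conditions of Bensoussan--Frehse and Xing--\v Zitkovi\'c yield a solution for every bounded terminal value. We then construct a feedback Nash equilibrium when the weights are nondegenerate and the two running costs agree up to a factor $\kappa<3/2$, or $\kappa<3$ if the controls carry no cost. The constant $3$ is sharp: for $\kappa=3$ there is a game, with random time-dependent cones, whose Riccati equations have no bounded uniformly positive solution. The results are applied to a fund whose two managers track a given wealth level.

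\section{Introduction}

A stochastic LQ problem with random coefficients is solved through its Riccati equation, which is a BSDE. When the control enters the diffusion, this equation is quadratic in the martingale integrand. For one controller it is well understood. For competing controllers it becomes a coupled quadratic system, and even the existence of a solution is in question.

Hu and Zhou \cite{HZ} solved the cone-constrained problem with a scalar state by means of two extended stochastic Riccati equations (ESREs). Hu, Shi and Xu added regime switching \cite{HSX1} and passed to the infinite horizon \cite{HSX2} by comparison and monotone convergence. At the end of \cite{HSX2} they proposed the study of constrained LQ games. Tang, Li and Xiong \cite{TLX} have since treated a zero-sum game with cone constraints. For unconstrained nonzero-sum games, Hamad\`ene \cite{Ha} studied open-loop equilibria. Sun and Yong \cite{SY} characterized closed-loop equilibria by coupled Riccati equations when the coefficients are deterministic.

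Scalar quadratic BSDEs were solved by Kobylanski \cite{Ko}. The question for systems is among the open problems of Peng \cite{Pe}, and Frei and dos Reis \cite{FR} showed that bounded data alone do not give a solution. Existence is known for small data (Tevzadze \cite{Te}), under geometric convexity conditions (Darling \cite{Da}), and for diagonally quadratic generators (Hu and Tang \cite{HT}). It is also known under an a priori smallness condition in BMO (Harter and Richou \cite{HR}), and for triangular generators with regular data (Jackson and \v Zitkovi\'c \cite{JZ1}). Wang \cite{Wa} recently studied solvability for all bounded terminal values in a particular two-dimensional family arising from a game with drift controls. Building on Bensoussan and Frehse \cite{BF}, Xing and \v Zitkovi\'c \cite{XZ} obtained existence for a broad class of fully coupled systems from an a priori bound and a Lyapunov function.

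The last result is confined to Markovian equations, where compactness comes from H\"older estimates for the decoupling fields. With general random coefficients the a priori bounds remain valid, but this source of compactness is lost.

In this paper we obtain compactness in another way. An approximate solution can be continued backward from any admissible value, and at any time one may choose among several continuations according to the past. We show that these two operations alone produce a sequence of approximate solutions that converges strongly at a dense set of times (Lemma \ref{compact}). The proof is an induction over the countable ordinals and uses no stability estimate.

There are three contributions. First, Theorem \ref{general} gives bounded solutions, adapted to the given Brownian filtration, of quadratic systems with continuous generators under three Lyapunov-type conditions. Corollary \ref{BFcor} deduces existence for arbitrary bounded terminal values under the structure conditions of \cite{BF,XZ}, with bounded inhomogeneous terms. To our knowledge this was not known outside the Markovian case. Second, Theorems \ref{riccati} and \ref{nash} give a feedback Nash equilibrium for the two-player version of the problem in \cite{HSX2}, provided the players act on orthogonal noises and have comparable nondegenerate costs. Third, Theorem \ref{sharp} shows that the comparability constant is optimal for solvability of the ESREs when the controls carry no cost. We make no claim of uniqueness.

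Several ingredients are borrowed. Choosing continuation values measurably from cluster sets is the idea behind the theorem of Mertens and Parthasarathy \cite{MP} on discrete-time stochastic games. Ranks of well-founded trees are a standard tool of descriptive set theory \cite{Ke}. Lyapunov functions and positively spanning sets come from \cite{BF,XZ}, and the invariance condition is of the type studied in \cite{BQR}. That uniform convergence of the first components suffices to pass to the limit is also known; see \cite{JZ2}. The verification argument follows \cite{HZ,HSX2}.

Section 2 states the game and Section 3 introduces its ESREs. Section 4 proves the general existence theorem and does not depend on the game. Section 5 solves the game, Section 6 treats the tracking problem, and Section 7 concludes.

\section{Problem formulation}

A complete probability space $(\Omega,\cF,\mathbb P)$ carries an $n$-dimensional Brownian motion $W$ and an independent Markov chain $\alpha$. The chain has state space $\cM=\{1,\dots,\ell\}$, $\ell\ge1$, and generator $(q_{ij})$. We write $\{\cF_t\}$ and $\{\cF^W_t\}$ for the augmented filtrations of $(W,\alpha)$ and of $W$.

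\subsection*{Notation}
A prime denotes transposition, $|\cdot|$ is the Euclidean norm of a vector or matrix, and $\E_\tau=\E[\,\cdot\mid\cF^W_\tau]$. The spaces $L^2_\cF$, $L^{2,\mathrm{loc}}_\cF$ and $L^\infty_\cF$ consist of the predictable processes that are, respectively, square integrable on $[0,\infty)\times\Omega$, square integrable on each $[0,T]\times\Omega$, and bounded. The same symbols are used with $\cF^W$. Conditions on coefficients are understood outside one $dt\otimes\mathbb P$-null set, and $\alpha_t$ is read as $\alpha_{t-}$ where predictability is needed. The constant $c$ may change from line to line. When $k$ denotes a player, $l$ denotes the opponent.

\medskip
The state is the real-valued solution of
\begin{equation}\label{state}
dX=(AX+B_1'u_1+B_2'u_2)\,dt+(CX+D_1u_1+D_2u_2)'dW,\qquad X(0)=x,\quad\alpha_0=i_0,
\end{equation}
with coefficients evaluated at $(t,\omega,\alpha_t)$. Player $k\in\{1,2\}$ uses controls in
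\[
\mathcal U_k=\{u_k\in L^2_\cF:\ u_k(t)\in\Gamma_k(t,\alpha_t)\subset\R^{m_k}\}
\]
and wishes to minimize
\begin{equation}\label{cost}
J_k(x,i_0;u_1,u_2)=\E\int_0^\infty\big(Q_kX^2+u_1'R_{k1}u_1+u_2'R_{k2}u_2\big)\,dt.
\end{equation}
The following assumptions are made for all $i\in\cM$ and $j,k\in\{1,2\}$.

\begin{assumption}\label{A1}
The coefficients $A(i),B_k(i),C(i),D_k(i),Q_k(i),R_{kj}(i)$ belong to $L^\infty_{\cF^W}$, and $R_{kj}(i)$ is symmetric. Each $\Gamma_k(t,\omega,i)$ is a closed convex cone, and the projection of any fixed vector onto it is $\cF^W$-predictable.
\end{assumption}

\begin{assumption}\label{A2}
$2A+|C|^2\le-\rho$ for a constant $\rho>0$.
\end{assumption}

\begin{assumption}\label{A3}
$(D_1v_1)'(D_2v_2)=0$ for $v_1\in\Gamma_1$ and $v_2\in\Gamma_2$. Moreover $R_{kj}\ge0$, and for a constant $\delta>0$ we have $Q_k\ge\delta$ and $R_{kk}+D_k'D_k\ge\delta I$.
\end{assumption}

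\begin{assumption}\label{A4}
There is a constant $\kappa>1$ with $Q_k\le\kappa Q_l$ and $R_{kj}\le\kappa R_{lj}$, and either
\[
\text{\rm(a)}\ \ \kappa<3/2,\qquad\text{or}\qquad\text{\rm(b)}\ \ \kappa<3\text{ and all }R_{kj}=0.
\]
\end{assumption}

The nondegeneracy in Assumption \ref{A3} covers both the standard case $R_{kk}\ge\delta I$ and the singular case $D_k'D_k\ge\delta I$.

A \emph{feedback strategy} of player $k$ is a rule
\begin{equation}\label{rule}
u_k=v_k^+X^+-v_k^-X^-,
\end{equation}
where the gains $v_k^\pm$ are predictable, pathwise locally square integrable and valued in $\pm\Gamma_k(t,\alpha_t)$. A pair of such rules determines $X$ as $x$ times a stochastic exponential. The pair is a \emph{feedback Nash equilibrium} if the following holds for all $(x,i_0)$. The controls $(u_1^*,u_2^*)$ that it generates lie in $\mathcal U_1\times\mathcal U_2$, and for $k=1,2$,
\[
J_k(x,i_0;u_1^*,u_2^*)\le J_k(x,i_0;u_1,u_2)
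\]
whenever $(u_1,u_2)\in\mathcal U_1\times\mathcal U_2$ and $u_l$ obeys the rule of player $l$ along the corresponding state. Thus the deviating player need not use a feedback, while the opponent reacts to the state.

\section{The coupled extended stochastic Riccati equations}

For $p>0$, $\lambda\in\R^n$ and $v\in\R^{m_j}$, put
\[
H_{kj}(p,\lambda,v)=v'(pD_j'D_j+R_{kj})v+2v'(pB_j+pD_j'C+D_j'\lambda),
\]
where $(t,\omega,i)$ is suppressed. Fix a sign. Given $P=(P_1,P_2)\in(0,\infty)^2$ and $\Lambda=(\Lambda_1,\Lambda_2)$, let $\hat v_k$ be the minimizer of $H_{kk}(P_k,\Lambda_k,\cdot)$ over $\pm\Gamma_k$. By strong convexity it is unique and continuous in $(P,\Lambda)$. It is predictable, being a limit of projected gradient iterations. Define
\[
F_k(P,\Lambda)=(2A+|C|^2)P_k+2C'\Lambda_k+Q_k+\sum_{j=1}^2H_{kj}(P_k,\Lambda_k,\hat v_j).
\]
For each sign, the ESREs of the game are the $2\ell$ equations
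\begin{equation}\label{ESRE}
dP_k(i)=-\Big[F_k(P(i),\Lambda(i),i)+\sum_{i'\in\cM}q_{ii'}P_k(i')\Big]dt+\Lambda_k(i)'dW,\qquad t\ge0.
\end{equation}
A solution is required to have $P_k(i)\in L^\infty_{\cF^W}$ and $\Lambda_k(i)\in L^{2,\mathrm{loc}}_{\cF^W}$. It is \emph{uniformly positive} if all $P_k(i)$ are bounded below by a positive constant.

\begin{remark}
If $\Gamma_2=\{0\}$, the equations for $P_1$ are the two ESREs of \cite{HSX2}. In general $\hat v_l$ grows linearly in $\Lambda_l$. Hence $F_k$ contains terms of the orders $|\Lambda_k|^2$, $|\Lambda_k||\Lambda_l|$ and $|\Lambda_l|^2$, with coefficients depending on $P$. The comparison theorem used in \cite{HSX2} does not apply to such a system.
\end{remark}

\section{Systems of quadratic BSDEs}

In this section the filtration is $\{\cF^W_t\}$. Let $T\in(0,\infty]$ and consider the $\R^d$-valued equation
\begin{equation}\label{bsde}
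dY=-f(t,Y,Z)\,dt+Z\,dW,\qquad Y(T)=\xi\ \text{ if }T<\infty.
\end{equation}
No terminal condition is imposed if $T=\infty$.

Let $O\subset\R^d$ be open and convex. Let $\varphi_1,\dots,\varphi_J\in C^2(O)$ be convex functions that are all negative at some point $y_0$, and assume that
\[
K=\{y\in O:\ \varphi_j(y)\le0\text{ for all }j\}
\]
is compact. The generator $f(t,\omega,y,z)$ is defined for $(y,z)\in K\times\R^{d\times n}$. For $\varphi\in C^2(O)$ and $\theta\in[0,1]$, set
\[
\cL^\theta\varphi=\tfrac12\operatorname{tr}\big(z'\nabla^2\varphi(y)z\big)-\theta\,\nabla\varphi(y)'f(t,y,z),\qquad \cL=\cL^1.
\]
Thus $\cL\varphi$ is the drift of $\varphi(Y)$. A continuous function $\varpi\ge0$ on $[0,\infty)$ is called \emph{subquadratic} if $\varpi(r)/r^2\to0$ as $r\to\infty$.

\begin{assumption}\label{A5}
The generator is predictable in $(t,\omega)$, continuous in $(y,z)$, and satisfies $|f|\le L(1+|z|^2)$ for a constant $L$. Furthermore, the following hold on $K\times\R^{d\times n}$.
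\begin{enumerate}
\item[\rm(i)] $\cL\varphi_j\ge0$ whenever $\varphi_j(y)=0$ and $z'\nabla\varphi_j(y)=0$.
\item[\rm(ii)] There is a convex $h\in C^2(O)$ with $\cL h\ge|z|^2-L$.
\item[\rm(iii)] There are finitely many $\psi_j\in C^2(O)$ and a subquadratic $\varpi$ such that
\[
\cL^\theta\psi_j\ge-L|z'\nabla\psi_j|\,|z|-\varpi(|z|),\qquad\theta=0,1.
\]
If $y,\tilde y\in K$ and $\psi_j(y)\le\psi_j(\tilde y)$ for all $j$, then $y=\tilde y$.
\end{enumerate}
\end{assumption}

\subsection{Solvability of the system}

\begin{theorem}\label{general}
Let Assumption \ref{A5} hold. If $T<\infty$, let $\xi$ be any $K$-valued $\cF^W_T$-measurable random variable. Then \eqref{bsde} has a solution $(Y,Z)$ such that $Y$ is continuous, adapted and $K$-valued, and $\int Z\,dW$ is a BMO martingale on every bounded interval.
\end{theorem}

The proof rests on three lemmas. The first provides Lipschitz approximations that preserve $K$.

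\begin{lemma}\label{approx}
There are predictable generators $f_k$, $k\ge1$, on $\R^d\times\R^{d\times n}$, each bounded, uniformly Lipschitz in $(y,z)$ and zero for $t>k$, with the following properties.
\begin{enumerate}
\item[\rm(a)] For $y\in K$ we have $|f_k-\theta_kf|\le c/k$, where $\theta_k=\theta_k(t,\omega,z)\in[0,1]$. For a.e.\ $(t,\omega)$ and all large $k$, $\theta_k=1$ on $\{|z|\le k\}$.
\item[\rm(b)] On any bounded interval, the solution of the BSDE with generator $f_k$ and a $K$-valued terminal value stays in $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
After scaling, $\varphi_j(y_0)\le-1$. Let $c_0\ge1$ bound all $|\nabla\varphi_j|$ on $K$. Extend $f$ to $y\in\R^d$ by projecting $y$ onto $K$, and let $\bar f_k$ be a mollification in $(y,z)$. Let $G_k$ be the predictable set of $(t,\omega)$ with $t\le k$ at which Assumption \ref{A5} holds and
\[
|\bar f_k-f|\le(2kc_0)^{-1}\quad\text{on }K\times\{|z|\le k+1\}.
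\]
Choose the mollification radius so small that the complement of $G_k$ in $[0,k\wedge T]\times\Omega$ has measure at most $2^{-k}$. Put $g_k=\bar f_k+(y_0-y)/k$. On bounded sets $g_k$ is bounded and Lipschitz, uniformly in $(t,\omega)$.

If $\varphi_j(y)=0$, convexity gives $\nabla\varphi_j(y)'(y_0-y)\le-1$. Therefore, on $G_k$,
\[
\Xi_j:=\tfrac12\operatorname{tr}(z'\nabla^2\varphi_j\,z)-\nabla\varphi_j'g_k\ge\frac1{2k}
\]
at the points described in (i) with $|z|\le k+1$. Write $K^r$ for the closed $r$-neighbourhood of $K$. By compactness and uniform continuity, there is a deterministic $r=r_k>0$ such that $K^r\subset O$ and $\Xi_j\ge0$ on $G_k$ whenever
\[
y\in K^r,\qquad\varphi_j(y)\ge0,\qquad|z|\le k+1,\qquad|z'\nabla\varphi_j(y)|\le r.
\]
Without the last restriction we still have $\Xi_j\ge-c_k|z'\nabla\varphi_j|$ for some constant $c_k$.

Take a Lipschitz function $\chi_k(z)\in[0,1]$ that equals $1$ for $|z|\le k$ and $0$ for $|z|\ge k+1$. Define
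\[
\theta_k=\mathbf 1_{G_k}\chi_k,\qquad f_k=\theta_k\big(1-\operatorname{dist}(y,K)/r\big)^+g_k.
\]
Then (a) follows from the Borel--Cantelli lemma.

The solution in (b) exists by \cite{PP}. If a half-space $\{a'y\le b\}$ contains $K^r$, then $f_k$ vanishes outside it. So $((a'Y-b)^+)^2$ is a submartingale with terminal value zero. It follows that $Y\in K^r$.

Now let $U=\varphi_j(Y)$ and $\zeta=Z'\nabla\varphi_j(Y)$. The function $\varphi_j$ is convex, and $f_k$ is $g_k$ times a number in $[0,1]$. Hence the drift of $U$ is at least $-c_k|\zeta|$ on $\{U\ge0\}$. The drift of $(U^+)^2$ is then at least $-c_k^2(U^+)^2$, and Gronwall's inequality gives $U^+=0$.
\end{proof}

For $s<T$ and $N\ge1$, an \emph{$N$-solution from $s$} is a continuous adapted $K$-valued process $Y$ such that
\[
dY=-f_{\iota(t)}(t,Y,Z)\,dt+Z\,dW\quad\text{for }t\ge s,\qquad Y(T)=\xi\ \text{ if }T<\infty.
\]
Here $Z$ is predictable and pathwise square integrable on bounded intervals, and $\iota\ge N$ is a predictable integer-valued process. By convention there is one trivial $N$-solution from $T$. These processes have two properties.
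\begin{itemize}
\item \emph{Extension.} An $N$-solution from $t$ extends to an $N$-solution from any $s<t$, by Lemma \ref{approx}(b). If $t=T=\infty$, use $f_N$ and the constant value $y_0$ after time $s\vee N$.
\item \emph{Mixing.} If $Y^1,Y^2,\dots$ are $N$-solutions from $s$ and $b$ is an $\cF^W_s$-measurable index, then $Y^b$ is an $N$-solution from $s$.
\end{itemize}
Fix finite sets $\{0\}\subset\Pi_1\subset\Pi_2\subset\cdots$ whose union $\Pi$ is a dense subset of $[0,T)$. The next lemma is the main step.

\begin{lemma}\label{compact}
There are $k$-solutions $Y^k$ from $0$, $k\ge1$, such that $Y^k(q)$ converges in $L^2$ for every $q\in\Pi$.
\end{lemma}

\begin{proof}
Let $I_k(y)$ be the half-open dyadic cube of side $2^{-k}$ that contains $y$. The map $I_k$ takes finitely many values on $K$, and $I_{k+1}(y)$ determines $I_k(y)$.

For a countable ordinal $\beta$, let $\cT_\beta$ be the countable set of finite strictly decreasing sequences of ordinals below $\beta$, the empty sequence included. We write $|\nu|$ for the length of $\nu$ and $\nu\wedge\mu$ for the longest common initial segment of $\nu$ and $\mu$. The nonempty elements of $\cT_\beta$ are the sequences $(\gamma,\nu)$ with $\gamma<\beta$ and $\nu\in\cT_\gamma$. Note that $\cT_\gamma$ increases with $\gamma$.

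A \emph{$(\beta,N)$-family from $s$} is a collection $(Y^\nu)_{\nu\in\cT_\beta}$ in which $Y^\nu$ is an $(N+|\nu|)$-solution from $s$ and, for all $\nu,\mu\in\cT_\beta$,
\begin{equation}\label{coherent}
I_k(Y^\nu(q))=I_k(Y^\mu(q))\quad\text{a.s.},\qquad k=N+|\nu\wedge\mu|,\quad q\in\Pi_k\cap[s,T).
\end{equation}
In particular, for $q\in\Pi_N\cap[s,T)$ the random cube $I_N(Y^\nu(q))$ does not depend on $\nu$. We call it the \emph{label} of the family at $q$.

\medskip\noindent\emph{Step 1.} We prove the following claim by induction on $\beta$.
\begin{quote}
For all $N$ and $s<t\le T$, given a $(\beta,N)$-family from $t$, there is a $(\beta,N)$-family from $s$ with the same labels at the points of $\Pi_N\cap[t,T)$.
\end{quote}
The new processes need not agree with the old ones after $t$. Only the labels are retained.

For $\beta=0$ the family has one member, and the claim is the extension property. Let $\beta>0$. By treating the finitely many points of $\Pi_N\cap(s,t)$ one at a time from right to left, we may assume that this set is empty.

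For each $\gamma<\beta$, the processes $Y^{(\gamma,\nu)}$, $\nu\in\cT_\gamma$, form a $(\gamma,N+1)$-family from $t$. The induction hypothesis gives a $(\gamma,N+1)$-family $(\tilde Y^{\gamma,\nu})_{\nu\in\cT_\gamma}$ from $s$ with the same labels on $\Pi_{N+1}\cap[t,T)$. Consequently, for $q\in\Pi_N\cap[t,T)$, the cube $I_N(\tilde Y^{\gamma,\nu}(q))$ is the original label at $q$, whatever $\gamma$ and $\nu$ are.

It remains to make the cubes agree at $s$. If $s\notin\Pi_N$, nothing is required and we put $b(\gamma)=\gamma$. If $s\in\Pi_N$, then $I^\gamma:=I_N(\tilde Y^{\gamma,\nu}(s))$ is $\cF^W_s$-measurable and does not depend on $\nu$. There are finitely many possible cubes. So for each $\omega$ one of them occurs cofinally: for every $\gamma<\beta$ it equals $I^{\bar\gamma}(\omega)$ for some $\bar\gamma\in[\gamma,\beta)$. Let $I^*(\omega)$ be the first such cube in a fixed ordering, and put
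\[
b(\gamma)=\min\{\bar\gamma\in[\gamma,\beta):\ I^{\bar\gamma}=I^*\}.
\]
Since $\beta$ is countable, $I^*$ and $b(\gamma)$ are $\cF^W_s$-measurable. In both cases define
\[
\hat Y^{(\gamma,\nu)}=\tilde Y^{b(\gamma),\nu}\quad(\gamma<\beta,\ \nu\in\cT_\gamma),\qquad\hat Y^\emptyset=\hat Y^{(0)}.
\]
This makes sense because $\cT_\gamma\subset\cT_{b(\gamma)}$. By mixing, $\hat Y^{(\gamma,\nu)}$ is an $(N+1+|\nu|)$-solution from $s$.

We check \eqref{coherent}. If two sequences begin with the same $\gamma$, then for each $\omega$ both processes are taken from the family with index $b(\gamma)$, and \eqref{coherent} is inherited from that family. Otherwise $k=N$. Then the cubes at $q\ge t$ are the original labels, and the cubes at $s$ equal $I^*$ if $s\in\Pi_N$. The claim is proved.

Taking $t=T$ and $s=0$, we obtain a $(\beta,1)$-family from $0$ for every countable ordinal $\beta$.

\medskip\noindent\emph{Step 2.} Give the set of $k$-solutions from $0$ the pseudometric
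\[
d_k(Y,\tilde Y)=\max_{q\in\Pi_k}\|Y(q)-\tilde Y(q)\|_{L^2}.
\]
Since $L^2(\cF^W_\infty)$ is separable, this set has a countable dense subset $\mathcal D_k$. Let $\mathcal S$ be the countable tree of finite sequences $(Y^1,\dots,Y^k)$, $k\ge0$, such that $Y^j\in\mathcal D_j$ and
\[
d_j(Y^j,Y^{j+1})\le(\sqrt d+2)2^{-j},\qquad j<k.
\]
An infinite branch of $\mathcal S$ is the sequence we want. Suppose there is none. Then the recursion
\[
\operatorname{rk}(\mathbf s)=\sup\{\operatorname{rk}(\bar{\mathbf s})+1:\ \bar{\mathbf s}\in\mathcal S\text{ extends }\mathbf s\text{ by one term}\}
\]
assigns an ordinal to each $\mathbf s\in\mathcal S$, and these ordinals are countable because $\mathcal S$ is; see \cite[Section 2.E]{Ke}.

Take a $(\beta,1)$-family from $0$ with $\beta=\operatorname{rk}(\emptyset)$. For $\nu\in\cT_\beta$ and $k=1+|\nu|$, choose $Y_*^\nu\in\mathcal D_k$ with $d_k(Y_*^\nu,Y^\nu)\le2^{-k}$. If $\mu$ extends $\nu$ by one term, then \eqref{coherent} and $d_k\le d_{k+1}$ give $d_k(Y_*^\nu,Y_*^\mu)\le(\sqrt d+2)2^{-k}$. So the processes $Y_*$ attached to the initial segments of $\nu$ form an element $\mathbf s(\nu)\in\mathcal S$ of length $1+|\nu|$.

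By induction on $\gamma$, $\operatorname{rk}(\mathbf s(\nu))\ge\gamma$ whenever $\nu$ ends with $\gamma$. Hence $\operatorname{rk}(\mathbf s(\emptyset))\ge\beta$. But $\mathbf s(\emptyset)$ has length one, so its rank is smaller than $\operatorname{rk}(\emptyset)=\beta$. This is a contradiction.
\end{proof}

The third lemma controls the approximations between the times of $\Pi$.

\begin{lemma}\label{estimates}
Let $S\le T$ be finite. There are constants $c$ and $c_\varepsilon$, $\varepsilon>0$, such that every $1$-solution from $0$ satisfies
\begin{align}
\E_\sigma\int_\sigma^S|Z|^2dt&\le c,\label{bmo}\\
|Y(\sigma)-\eta|&\le\varepsilon+c_\varepsilon\E_\sigma\big[|Y(\tau)-\eta|+\tau-\sigma\big]\label{key}
\end{align}
for all stopping times $\sigma\le\tau\le S$ and all $K$-valued $\cF^W_\sigma$-measurable $\eta$.
\end{lemma}

\begin{proof}
By Lemma \ref{approx}(a), the drift of $\varphi(Y)$ differs by a bounded amount from $\cL^\theta\varphi=\theta\cL\varphi+(1-\theta)\cL^0\varphi$, with a random $\theta\in[0,1]$. For small $a>0$, the function $\tilde h=h+a|y|^2$ satisfies $\cL^\theta\tilde h\ge a|z|^2-c$ for all $\theta\in[0,1]$. It\^o's formula and localization give \eqref{bmo}.

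We use two facts from \cite[Chapters 2 and 3]{Kaz}. First, \eqref{bmo} implies $\E_\sigma(\int_\sigma^S|Z|^2dt)^p\le p!\,c^p$ for all integers $p\ge1$. Second, the stochastic exponential of a continuous BMO martingale is a uniformly integrable martingale and satisfies a reverse H\"older inequality. The exponent and the constant in it depend only on a bound for the BMO norm.

Fix $j$. Put $\zeta=Z'\nabla\psi_j(Y)$ and $b=L|Z|\zeta/|\zeta|$, with $b=0$ where $\zeta=0$. Let $\mathbb Q$ have density $\mathcal E(\int b'dW)_S$. By (iii), the process $\psi_j(Y)+\int(\varpi(|Z|)+c)\,dt$ is a local $\mathbb Q$-submartingale. By the two facts it is dominated by a $\mathbb Q$-integrable variable, and
\[
\E^{\mathbb Q}_\sigma[G]\le c\,(\E_\sigma[G^p])^{1/p}\qquad\text{for }G\ge0,
\]
with a fixed integer $p$. For every $a>0$ we have $\varpi(r)\le ar^2+c_a$. Let $e$ be the conditional expectation in \eqref{key}. Since $\psi_j$ is Lipschitz on $K$ and the variable inside that expectation is bounded, we obtain
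\begin{equation}\label{onesided}
\psi_j(Y(\sigma))-\psi_j(\eta)\le ca+\tilde c_a\,e^{1/p},
\end{equation}
where $c$ does not depend on $a$.

By compactness and the last part of (iii), there is $\varepsilon_1>0$ such that $\max_j(\psi_j(y)-\psi_j(\tilde y))\le\varepsilon_1$ implies $|y-\tilde y|\le\varepsilon$ on $K$. Choose $a$, and then $e_0>0$, so that the right side of \eqref{onesided} is at most $\varepsilon_1$ for $e\le e_0$. Then \eqref{key} holds with $c_\varepsilon=\operatorname{diam}(K)/e_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Take $Y^k$ from Lemma \ref{compact}, with integrands $Z^k$ and drifts $-g^k$. We have $|g^k|\le c(1+|Z^k|^2)$. Let $S=T$ if $T<\infty$, and let $S$ be any positive element of $\Pi$ otherwise. Put $\Pi^S=(\Pi\cap[0,S))\cup\{S\}$ and $Y(q)=\lim_kY^k(q)$ for $q\in\Pi^S$.

\medskip\noindent\emph{Step 1: $Y$ has a continuous extension to $[0,S]$.} By \eqref{bmo}, a subsequence of $Z^k$ has a weak limit $\bar Z$ in $L^2([0,S]\times\Omega)$. Along it, $-\int_0^qg^kdt$ converges weakly in $L^2$ to
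\[
V(q)=Y(q)-Y(0)-\int_0^q\bar Z\,dW.
\]
By weak lower semicontinuity, the expected variation of $V$ over finite subsets of $\Pi^S$ is bounded. So $V$ has finite variation on $\Pi^S$, and $Y$ has one-sided limits along $\Pi^S$ everywhere, almost surely.

Taking expectations and limits in \eqref{key} gives
\begin{equation}\label{keylimit}
\E|Y(\sigma)-\eta|\le\varepsilon+c_\varepsilon\E\big[|Y(\tau)-\eta|+\tau-\sigma\big]
\end{equation}
for stopping times $\sigma\le\tau$ with finitely many values in $\Pi^S$. Take $\sigma=q<S$ and $\eta=Y(q+)$, which is $\cF^W_q$-measurable. Letting $\tau\downarrow q$ and then $\varepsilon\to0$, we get $Y(q)=Y(q+)$. Hence the right limits extend $Y$ to a c\`adl\`ag adapted $K$-valued process. By rounding up, \eqref{keylimit} extends to all stopping times $\sigma\le\tau\le S$.

In the Brownian filtration, any stopping time $0<\tau\le S$ is announced by a sequence $\sigma_m$. The variables $\eta_m=\E_{\sigma_m}Y(\tau)$ lie in the convex set $K$, and they converge to $Y(\tau)$ because martingales are continuous. From \eqref{keylimit} we obtain $\E|Y(\tau-)-Y(\tau)|\le\varepsilon$ for every $\varepsilon$. So $Y$ jumps at no stopping time and is continuous.

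\medskip\noindent\emph{Step 2: uniform convergence.} Take a partition $0=t_0<\dots<t_m=S$ in $\Pi^S$ with mesh $r$, and put
\[
G^k=\max_i|Y^k(t_i)-Y(t_i)|+\sup_{|t-s|\le r}|Y(t)-Y(s)|+r.
\]
For $t\in[t_i,t_{i+1}]$, apply \eqref{key} with $\sigma=t$, $\tau=t_{i+1}$ and $\eta=Y(t)$. This gives $|Y^k(t)-Y(t)|\le\varepsilon+c_\varepsilon\E_tG^k$. By continuity the inequality holds for all $t$ simultaneously, and Doob's inequality yields
\[
\Big\|\sup_{t\le S}|Y^k(t)-Y(t)|\Big\|_{L^2}\le\varepsilon+2c_\varepsilon\|G^k\|_{L^2}.
\]
Letting $k\to\infty$, $r\to0$ and $\varepsilon\to0$ in this order shows that the left side tends to zero.

\medskip\noindent\emph{Step 3: passage to the limit.} By It\^o's formula,
\[
\E\int_0^S|Z^k-Z^m|^2dt\le\E|Y^k(S)-Y^m(S)|^2+2\,\E\Big[\sup_{t\le S}|Y^k-Y^m|\int_0^S(|g^k|+|g^m|)\,dt\Big].
\]
The last integral is bounded in $L^2$ by \eqref{bmo}. So $Z^k$ converges in $L^2([0,S]\times\Omega)$ to some $Z$, which again satisfies \eqref{bmo}. The index process of $Y^k$ is at least $k$. Hence Lemma \ref{approx}(a) and the continuity of $f$ give $g^k\to f(\cdot,Y,Z)$ in measure. The convergence holds in $L^1$, since the $|Z^k|^2$ are uniformly integrable. Thus $(Y,Z)$ solves \eqref{bsde} on $[0,S]$. For $T=\infty$, the solutions on different intervals are limits of the same sequence and are therefore consistent.
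\end{proof}

\subsection{Structure conditions on finite time horizon}

Vectors $a_1,\dots,a_J$ \emph{positively span} $\R^d$ if every vector is a nonnegative combination of them. We write $z^k$ for the $k$th row of $z$.

\begin{corollary}\label{BFcor}
Let $T<\infty$. Let $f$ be predictable and continuous in $(y,z)\in\R^d\times\R^{d\times n}$. Assume that for a positively spanning family $(a_j)$,
\begin{equation}\label{AB}
a_j'f(t,y,z)\le L\big(1+|y|+|z'a_j|(1+|z|)\big),\qquad j=1,\dots,J.
\end{equation}
Assume also that on each bounded set of values of $y$, one of the following holds with some constant $c$:
\begin{enumerate}
\item[\rm(a)] $|f|\le c(1+|z|^2)$, and $a_j'f\le c(1+|z'a_j|^2)$ for all $j$;
\item[\rm(b)] $|f^k|\le c\big(|z^k||z|+\sum_{j<k}|z^j|^2+\varpi(|z|)\big)$ for all components $f^k$, with a subquadratic $\varpi$.
\end{enumerate}
Then for every bounded $\cF^W_T$-measurable $\xi$, equation \eqref{bsde} has a solution with $Y$ bounded and $\int Z\,dW$ in BMO.
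\end{corollary}

\begin{proof}
Let $\psi_j=a_j'y$ and $\varphi_j=\psi_j-1$. By positive spanning, $K$ is compact and the $\psi_j$ have the separation property in (iii). Put $\lambda(t)=\lambda_0e^{\beta(T-t)}$, where $\lambda_0\ge1$ is such that $\xi/\lambda_0\in K$. The equation for $Y/\lambda$ has generator $f(t,\lambda y,\lambda z)/\lambda-\beta y$. By \eqref{AB}, it satisfies (i) and (iii) if $\beta=L(1+\max_K|y|)$. It also satisfies (a) or (b) on $K$, with new $c$ and $\varpi$. It remains to check (ii) for this generator.

In case (a), a multiple of $\sum_je^{\gamma a_j'y}$ works for large $\gamma$.

In case (b) we use the iterated exponentials of \cite{BF}. Let $L_1$ be the constant in (b), and put $S_k=\sum_{j<k}|z^j|^2+\varpi(|z|)$. We claim that for $k=d+1,\dots,1$ and every $b>0$, there is a smooth convex $H$ with
\[
\cL H\ge b|z'\nabla H||z|+|z|^2-cS_k\quad\text{on }K.
\]
For $k=d+1$ take $H=0$. Suppose the claim holds for $k+1$, and let $b$ be given. Take the function for $k+1$ with parameter $L_1$, multiply it by $\mu=1+(b+L_1)^2/2$, and call the result $H$. For $u=\cosh(\gamma y_k)$ we have
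\[
\cL u\ge\tfrac12\gamma^2|z^k|^2-L_1|z'\nabla u||z|-c_\gamma S_k.
\]
Let $G=H+u$. Since $|z'\nabla u|\le|z'\nabla G|+|z'\nabla H|$ and $S_{k+1}=S_k+|z^k|^2$, a large $\gamma$ gives $\cL G\ge\mu|z|^2-L_1|z'\nabla G||z|-cS_k$. Therefore
\[
e^{-G}\cL e^G=\cL G+\tfrac12|z'\nabla G|^2\ge b|z'\nabla G||z|+|z|^2-cS_k.
\]
A multiple of $e^G$ proves the claim for $k$. For $k=1$ the term $S_1$ is subquadratic, so $h=2H$ satisfies (ii).
\end{proof}

\begin{remark}
As an example, let $n=2$ and $z^k=(\mu_k,\nu_k)$. Put $\bar\mu=\sum_kw_k\mu_k$, with positive weights of sum one, and
\[
f^k=-\tfrac12\nu_k^2+\tfrac12\bar\mu^2-\bar\mu\mu_k.
\]
This is the system for incomplete market equilibria, solved near Pareto optimality in \cite{KXZ} and for Markovian data in \cite{XZ}. Here $-f^k\le\frac12|z^k|^2$ and $\sum_kw_kf^k\le0$. So case (a) gives a solution for every bounded terminal value.
\end{remark}

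\section{Solution of the game}

\subsection{Solvability of the extended stochastic Riccati equations}

\begin{theorem}\label{riccati}
Under Assumptions \ref{A1}--\ref{A4}, the ESREs \eqref{ESRE} have a uniformly positive solution for each of the two signs.
\end{theorem}

We need an invariant set. The upper bound of \cite{HSX2} is not available, because the hedging of one player adds variance to the cost of the other. Instead we bound a nonlinear function of both values. On the cone $O_0=\{P:\ 0<P_1<3P_2,\ P_2<3P_1\}$, define
\[
m(P)=\frac{2(P_1\wedge P_2)^2}{\Delta},\qquad\Delta=3(P_1\wedge P_2)-P_1\vee P_2.
\]
Let $c_1$ be an upper bound for $Q_1$ and $Q_2$, and put $M=2c_1/(\rho(3-\kappa))$.

\begin{lemma}\label{gauge}
The function $m$ is convex, positively homogeneous and of class $C^2$, and $P_1\vee P_2\le\frac98m(P)$. Under Assumptions \ref{A1}--\ref{A4}, with $\Lambda^m=\sum_k\partial_km\,\Lambda_k$,
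\begin{equation}\label{mineq}
\sum_k\partial_km\,F_k-\frac12\sum_{j,k}\partial_{jk}m\,\Lambda_j'\Lambda_k\le\rho(M-m)+2C'\Lambda^m\qquad\text{on }O_0.
\end{equation}
\end{lemma}

\begin{proof}
By symmetry we may take $P_1\le P_2$. Direct differentiation gives
\[
w_1:=\frac{P_1\partial_1m}{m}=\frac{3P_1-2P_2}{\Delta},\qquad w_2:=\frac{P_2\partial_2m}{m}=\frac{P_2}{\Delta},
\]
\[
\sum_{j,k}\partial_{jk}m\,\Lambda_j'\Lambda_k=\frac{4|P_1\Lambda_2-P_2\Lambda_1|^2}{\Delta^3}.
\]
The values, gradients and Hessians of the two branches agree on the diagonal. So $m$ is $C^2$ and convex. With $r=P_2/P_1$ we have $P_2/m=r(3-r)/2\le9/8$. Note also that $w_1+w_2=1$ and $|w_1|\le w_2$.

Put $s_j=D_j\hat v_j$, $Z_j=\Lambda_j/P_j$ and $r_j=\hat v_j'R_{jj}\hat v_j/P_j$. Optimality of $\hat v_j$ along its ray gives
\begin{equation}\label{ray}
|s_j|^2+r_j+\hat v_j'(B_j+D_j'C)+s_j'Z_j=0.
\end{equation}
Therefore
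\begin{equation}\label{Fform}
F_k=gP_k+2(C+s_1+s_2)'\Lambda_k+e_k,
\end{equation}
where
\[
g=2A+|C|^2-\sum_j\big(|s_j|^2+2s_j'Z_j+2r_j\big),\qquad e_k=Q_k+\sum_j\hat v_j'R_{kj}\hat v_j.
\]
Let $\zeta=Z_2-Z_1$. Then $Z_1=\Lambda^m/m-w_2\zeta$ and $Z_2=\Lambda^m/m+w_1\zeta$. By Euler's identity,
\[
\sum_k\partial_km\,F_k=m\Big[2A+|C|^2+\Theta-2\sum_jr_j\Big]+2C'\Lambda^m+\sum_k\partial_km\,e_k,
\]
where $\Theta=-|s_1|^2+2w_2s_1'\zeta-|s_2|^2-2w_1s_2'\zeta$. Let $\zeta_j$ be the projection of $\zeta$ onto the span of $s_j$. Since $s_1\perp s_2$,
\[
m\Theta\le m\big(w_2^2|\zeta_1|^2+w_1^2|\zeta_2|^2\big)\le mw_2^2|\zeta|^2=\frac12\sum_{j,k}\partial_{jk}m\,\Lambda_j'\Lambda_k.
\]

If $a\in(0,\infty)^2$ and $a_1/a_2\in[1/\kappa,\kappa]$, then convexity and homogeneity give
\[
\nabla m(P)'a\le m(a)\le\frac{2(a_1\wedge a_2)}{3-\kappa}.
\]
For $a=(Q_1,Q_2)$ this is at most $\rho M$, which finishes the proof under Assumption \ref{A4}(b). Under Assumption \ref{A4}(a), apply it also to $a=(\hat v_j'R_{1j}\hat v_j,\hat v_j'R_{2j}\hat v_j)$ when this vector is nonzero. We get $\nabla m(P)'a\le\frac43P_jr_j\le\frac32mr_j$, which is absorbed by the term $-2mr_j$.
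\end{proof}

\begin{proof}[Proof of Theorem \ref{riccati}]
Since $R_{kj}\ge R_{jj}/\kappa$, we have $P_kD_j'D_j+R_{kj}\ge\delta(P_k\wedge\kappa^{-1})I$. Minimizing $H_{kj}$ over all of $\R^{m_j}$, we find $c_2>0$ such that
\begin{equation}\label{lower}
F_k\ge\delta-c_2\big(P_k+|\Lambda_k|^2/P_k\big)\qquad\text{for }0<P_k\le9M/8.
\end{equation}
Let $\varepsilon=\min\{\delta/c_2,M/2\}$ and
\[
K_0=\{P\in O_0:\ m(P)\le M,\ \ P_k\ge\varepsilon\text{ and }P_k\le\kappa P_l\text{ for }k=1,2\}.
\]
This set is compact, and all five convex constraints are strict at $(3M/4,3M/4)$. We apply Theorem \ref{general} with $T=\infty$, $O=O_0^\ell$ and $K=K_0^\ell$. By \eqref{ray}, $|\hat v_j|\le c(1+|\Lambda_j|)$ on $K_0$, so the generator has quadratic growth.

\emph{Condition} (i). The switching term is $\sum_{i'\ne i}q_{ii'}(P(i')-P(i))$. If one of the convex constraints $\varphi\le0$ is active at $P(i)$, then $\nabla\varphi(P(i))'(P(i')-P(i))\le0$. So this term has the required sign, and only $F$ needs to be checked.
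\begin{itemize}
\item If $m(P)=M$ and $\Lambda^m=0$, the condition is \eqref{mineq}.
\item If $P_k=\varepsilon$ and $\Lambda_k=0$, then $F_k\ge0$ by \eqref{lower}.
\item If $P_k=\kappa P_l$ and $\Lambda_k=\kappa\Lambda_l$, then $F_k-\kappa F_l=e_k-\kappa e_l\le0$ by \eqref{Fform}.
\end{itemize}

\emph{Condition} (ii). The switching term is bounded on $K$. By \eqref{lower}, a multiple of $\sum_{k,i}e^{-\beta P_k(i)}$ works for $\beta>2c_2/\varepsilon$.

\emph{Condition} (iii). The convex functions $-P_k(i)$ and $m(P(i))$ satisfy the required inequalities by \eqref{lower} and \eqref{mineq}. If $\kappa<3/2$, both partial derivatives of $m$ are positive on $K_0$. Then $P\ge\tilde P$ componentwise and $m(P)\le m(\tilde P)$ force $P=\tilde P$, so these functions separate.

If all $R_{kj}$ vanish, we add the functions $\pm\psi(P(i))$, where $\psi=P_2/P_1$. Put $\Lambda^\psi=\sum_k\partial_k\psi\,\Lambda_k$. Since $\psi$ is homogeneous of degree zero, \eqref{Fform} gives
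\[
\sum_k\partial_k\psi\,F_k=2(C+s_1+s_2)'\Lambda^\psi+\sum_k\partial_k\psi\,Q_k.
\]
Also $\frac12\sum_{j,k}\partial_{jk}\psi\,\Lambda_j'\Lambda_k=-\Lambda_1'\Lambda^\psi/P_1$. Both expressions are bounded in absolute value by $c+c|\Lambda^\psi|(1+|\Lambda|)$, as required. Finally, if $P$ and $\tilde P$ lie on the same ray, with $P\ge\tilde P$ and $m(P)\le m(\tilde P)$, then $P=\tilde P$.

Theorem \ref{general} now gives a solution with values in $K$.
\end{proof}

\subsection{The feedback Nash equilibrium}

\begin{theorem}\label{nash}
Let Assumptions \ref{A1}--\ref{A4} hold. Let $(P^\pm,\Lambda^\pm)$ be uniformly positive solutions of \eqref{ESRE} for the two signs, and let $\hat v_k^\pm(t,i)$ be the minimizers evaluated along them. Then
\[
u_k^*=\hat v_k^+(t,\alpha_t)X^+-\hat v_k^-(t,\alpha_t)X^-,\qquad k=1,2,
\]
is a feedback Nash equilibrium. The equilibrium cost of player $k$ is
\[
V_k=P_k^+(0,i_0)(x^+)^2+P_k^-(0,i_0)(x^-)^2.
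\]
\end{theorem}

\begin{proof}
Consider cone-valued, pathwise locally square integrable controls such that $u_l$ follows the stated rule. Put
\[
S_k(t)=P_k^+(t,\alpha_t)(X(t)^+)^2+P_k^-(t,\alpha_t)(X(t)^-)^2+\int_0^t\Big(Q_kX^2+\sum_ju_j'R_{kj}u_j\Big)ds.
\]
We apply It\^o's formula, using $d(X^\pm)^2=\pm2X^\pm dX+\mathbf 1_{\{\pm X>0\}}d\langle X\rangle$. The compensator of the jumps of $\alpha$ cancels the switching term in \eqref{ESRE}. The cross term of the two controls vanishes by Assumption \ref{A3}. So on $\{\pm X>0\}$ the drift of $S_k$ is
\[
X^2\big[H_{kk}(P_k^\pm,\Lambda_k^\pm,u_k/X)-H_{kk}(P_k^\pm,\Lambda_k^\pm,\hat v_k^\pm)\big]\ge0.
\]
On $\{X=0\}$ it is $u_k'R_{kk}u_k\ge0$. Thus $S_k$ is a local submartingale, and it is a local martingale under $u^*$.

If $(u_1,u_2)\in\mathcal U_1\times\mathcal U_2$, then $\E\sup_{t\le T}X(t)^2<\infty$, so $V_k\le\E S_k(T)$ for all finite $T$. By Assumption \ref{A2}, the drift of $X^2$ is at most $-\frac\rho2X^2+c|u|^2$. Hence $X\in L^2_\cF$ and $\liminf_{T\to\infty}\E X(T)^2=0$. It follows that $V_k\le J_k(x,i_0;u_1,u_2)$.

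Under $u^*$, the nonnegative local martingale $S_k$ is a supermartingale. So $J_k(x,i_0;u_1^*,u_2^*)\le V_k$. In particular $\E\int_0^\infty X^2dt$ and $\E\int_0^\infty(u_k^*)'R_{kk}u_k^*\,dt$ are finite. By uniform positivity, $\E X(\tau)^2\le c$ for all bounded stopping times $\tau$. It\^o's formula for $X^2$ then gives, along a localizing sequence,
\[
\delta\,\E\int_0^\tau|u^*|^2dt\le\sum_k\E\int_0^\tau\big(|D_ku_k^*|^2+(u_k^*)'R_{kk}u_k^*\big)dt\le c+c\,\E\int_0^\tau|X||u^*|\,dt.
\]
By Young's inequality and monotone convergence, $u^*\in L^2_\cF$. So $u^*$ is admissible, its costs are $V_k$, and no deviation lowers them.
\end{proof}

\subsection{The threshold in the singular case}

\begin{theorem}\label{sharp}
There is a game that satisfies Assumptions \ref{A1}--\ref{A3}, with all $R_{kj}=0$ and $Q_k\le3Q_l$, for which \eqref{ESRE} has no bounded uniformly positive solution. Its cones are random and depend on time.
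\end{theorem}

\begin{proof}
Take $n=\ell=m_1=m_2=1$, $A=-1/2$, $B_k=C=0$ and $D_k=1$. At each time at most one player is \emph{active} and has the cone $\R$. Any other player has the cone $\{0\}$. The two signs then give the same equations.

For $r\in(1/2,1)$ put
\[
\lambda=\frac{3-1/r}{3-r}\in(0,1),\qquad p_0=1,\qquad p_j=\frac{\lambda p_{j-1}+1-\lambda}{r},\qquad\pi_j=\frac{\lambda p_{j-1}}{rp_j}\in(0,1).
\]
Since $r-\lambda=(1-r)^3/(r(3-r))>0$,
\begin{equation}\label{blow}
\lim_{j\to\infty}p_j=\frac{1-\lambda}{r-\lambda}=\frac{1+r}{(1-r)^2}.
\end{equation}

Partition $\Omega$ into $\cF^W_1$-measurable events of positive probability. Index them by all triples $(r,N,h)$, where $r\in(1/2,1)$ and $h>0$ are rational and $N\ge1$ is an integer. Nobody is active before time $1$. On the event $(r,N,h)$, time $1$ is followed by stages $j=N,N-1,\dots,1$, each of length $h$. Player 1 is active in the odd stages and player 2 in the even ones.

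At the end of stage $j$, the game continues if the increment of $W$ over the stage falls in a fixed set of probability $\pi_j$. Otherwise it is \emph{frozen}: nobody is active again, and from then on $Q$ equals $1$ for the player who was just active and $3$ for the other. If the game continues past stage $1$, it is frozen with $(Q_1,Q_2)=(1,r)$. Before freezing, $Q_1=Q_2=1$. These data satisfy the stated assumptions.

Suppose that a bounded uniformly positive solution exists. After freezing, $e^{-t}(P_k-Q_k)$ is a bounded martingale that tends to zero, so $P_k=Q_k$. During a stage in which $k$ is active, $v:=\hat v_k=-\Lambda_k/P_k$ and
\[
F_k=1-P_k-\Lambda_k^2/P_k,\qquad F_l=1-P_l+P_lv^2+2v\Lambda_l.
\]
By It\^o's formula, $U=1/P_k$ has drift $U^2-U$, and $G=P_l/P_k^2$ has drift $U^2(P_l-1)+2G(U-1)$. Both drifts are bounded. So $(U,G)$ at the start of the stage is the conditional expectation of its value at the end, up to a uniform error $O(h)$.

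We claim that whenever stage $j$ is reached, at its start
\[
(P_k,P_l)=(rp_j,p_j)+O(h),
\]
where $k$ is active in that stage. The constant depends only on $r$, $j$ and the bounds on $P$. Indeed, if the game continues, then $(P_k,P_l)=(p_{j-1},rp_{j-1})+O(h)$ at the end of the stage. This holds by construction for $j=1$, and by induction for $j>1$, because the roles alternate. If the game does not continue, then $(P_k,P_l)=(1,3)$. Up to $O(h)$, the values at the start are therefore
\[
U=\frac{\pi_j}{p_{j-1}}+1-\pi_j=\frac1{rp_j},\qquad G=\frac{\pi_jr}{p_{j-1}}+3(1-\pi_j)=\frac{\lambda r+3(1-\lambda)}{rp_j}=\frac1{r^2p_j}.
\]
This proves the claim.

Take $j=N$ and let $h\to0$. We see that any upper bound for $P_1\vee P_2$ is at least $p_N$, for all $N$ and $r$. Letting $N\to\infty$ and then $r\to1$ contradicts \eqref{blow}.
\end{proof}

In this example the zero controls cost each player at most $3x^2$, so the blow-up is caused by the competition. Like the example of \cite{FR}, it comes from the failure of an a priori bound.

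\section{Tracking a given wealth level with two managers}

A fund invests in a bond with interest rate $r$ and in two groups of stocks. Manager $k$ chooses the amounts $\pi_k\in\Gamma_k$ held in group $k$, where $\Gamma_k$ is a closed convex cone. For instance, $\Gamma_k=\R_+^{m_k}$ forbids short sales. With excess returns $b_k$ and volatility matrices $\sigma_k$, the wealth satisfies
\[
dX=(rX+\pi_1'b_1+\pi_2'b_2)\,dt+(\pi_1'\sigma_1+\pi_2'\sigma_2)\,dW,\qquad X(0)=x.
\]
Both managers track the level $\bar X(t)=\bar x\exp(\int_0^tr\,ds)$, but they weigh times and market conditions differently. Manager $k$ minimizes
\[
\E\int_0^\infty w_k\,e^{-2\int_0^t\varrho\,ds}\Big((X-\bar X)^2+\lambda|\pi_1|^2+\lambda|\pi_2|^2\Big)dt,
\]
where $\lambda\ge0$ is a constant. We assume that $r,\varrho,b_k,\sigma_k,w_k$ belong to $L^\infty_{\cF^W}$ in each regime, and that for some $\delta>0$ and $\kappa>1$,
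\[
\varrho-r\ge\delta,\qquad\sigma_k\sigma_k'\ge\delta I,\qquad\sigma_1\sigma_2'=0,\qquad\delta\le w_k\le\kappa w_l.
\]
A portfolio is admissible if $u_k=e^{-\int_0^t\varrho\,ds}\pi_k$ lies in $\mathcal U_k$.

\begin{theorem}
Suppose that $\kappa<3/2$, or that $\lambda=0$ and $\kappa<3$. Then the tracking game has a feedback Nash equilibrium. If $x\le\bar x$, the equilibrium portfolios are $\pi_k^*=\hat v_k^-(t,\alpha_t)(X-\bar X)$, and the costs are $P_k^-(0,i_0)(x-\bar x)^2$.
\end{theorem}

\begin{proof}
The process $e^{-\int_0^t\varrho\,ds}(X-\bar X)$ solves \eqref{state} with $A=r-\varrho$, $B_k=b_k$, $C=0$ and $D_k=\sigma_k'$. The costs are \eqref{cost} with $Q_k=w_k$ and $R_{kj}=\lambda w_kI$. So Theorems \ref{riccati} and \ref{nash} apply. The equilibrium state keeps the sign of $x-\bar x$, which gives the stated formulas.
\end{proof}

\section{Concluding remarks}

We have shown that, in a Brownian filtration, the estimates encoded in Assumption \ref{A5} are enough to solve a quadratic BSDE system with a continuous generator. For the constrained LQ game with orthogonal noises this yields feedback equilibria under an explicit comparability condition. When the controls carry no cost and random cones are allowed, that condition is sharp for the solvability of the ESREs.

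The method gives existence only, and the convergent sequence in Lemma \ref{compact} is not a numerical scheme. We leave three questions open: (1) whether the ESREs have a unique uniformly positive solution under Assumptions \ref{A1}--\ref{A4}; (2) the optimal value of $\kappa$ for costly controls, for constant cones, or for more than two players; (3) whether condition (iii) of Assumption \ref{A5} can be removed.

\end{document}
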